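# SHARP LIMITS FOR DETECTING THE BIAS OF A REGRESSION FIT IN THE CONTAMINATED NORMAL MODEL

Claude

*Autonomous unpublished manuscript*

A regression fit with $p$ carriers is checked on $n$ new independent observations. These come from an $\varepsilon$-contamination neighborhood of the normal linear model with known carrier covariance and no intercept. We ask for the smallest bias that some test can distinguish from zero, uniformly over the contamination, when $n\to\infty$ and $p/n\to\gamma$. No restriction is placed on the test. For known error scale and $\gamma=\infty$, the answer for every $\varepsilon<1/2$ is the min-max bias of the least quantile estimates of Martin, Yohai and Zamar. For $\gamma=0$ it is twice the maximum bias of the median of slopes. For $0<\gamma<\infty$, with known or unknown scale, it is asymptotic to
$$\sqrt{\pi}\,\{\gamma\,\varepsilon^{3}\log(1/\varepsilon)\}^{1/4}\qquad\text{as }\varepsilon\to0 .$$
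The test attaining this limit uses the residuals only through their signs and requires an exhaustive search. With unknown scale, the contamination fraction at which no bias remains detectable is asymptotic to $\{3/(\pi^2\gamma\log\gamma)\}^{1/3}$ as $\gamma\to\infty$. We also obtain the sharp small-$\varepsilon$ constant for testing a normal mean in proportional dimensions.

## 1. Introduction

The theory of maximum bias tells us how far gross errors can move a regression estimate. It says much less about how well the accuracy of a given fit can be verified from data that also contain gross errors. The difference matters when the carriers are numerous. A good fit may then come from an earlier study or from a sparsity assumption, while the sample available for checking it is too small to estimate all the coefficients accurately.

Martin, Yohai and Zamar (1989) found two min-max bias curves that do not involve the number $p$ of carriers. The first, $B_S(\varepsilon)$, is optimal among M-estimates with general scale. It is attained by minimizing a quantile of the absolute residuals and is of order $\varepsilon^{1/2}$. The second, $B_1(\varepsilon)$, belongs to the median of slopes for a single carrier and is of order $\varepsilon$. Yohai and Zamar (1993) extended the optimality of $B_S$ to residual admissible estimates, and Berrendero and Zamar (2001) related such curves to bias bounds. However, the projection estimates of Maronna and Yohai (1993) have bias of order $\varepsilon$ in every dimension; see also He and Simpson (1993). Thus $B_S$ might seem to be only the cost of restricting attention to the residuals.

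Without contamination, the verification problem is well understood through the work of Ingster, Tsybakov and Verzelen (2010), Nickl and van de Geer (2013), Dicker (2014) and Kong and Valiant (2018). In particular, for normal carriers with known covariance, any fixed bias can be detected once $n/\sqrt p\to\infty$, even if the error scale is unknown.

With contamination, the closest work concerns a normal mean. Diakonikolas, Kane and Stewart (2017) showed that robust testing can require order $p$ observations. Canonne, Hopkins, Li, Liu and Narayanan (2023) determined, up to logarithmic factors, the sample size needed to detect a mean of length $\alpha$ when the outliers are chosen without seeing the good observations. Their answer contains the term $p\varepsilon^3/\alpha^4$, so the exponent $3/4$ below is due to them in the location case. For regression with unknown covariance, Diakonikolas, Kong and Stewart (2019) and Adil, Błasiok, Chen and Sridharan (2026) give lower bounds for restricted classes of algorithms.

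Here we study the smallest detectable bias $D$ over all tests, at the normal model with known carrier covariance, when $p/n\to\gamma$. For known scale we prove
$$
D=2B_1(\varepsilon)\ \ (\gamma=0),\qquad
D\sim\sqrt\pi\,\{\gamma\varepsilon^3\log(1/\varepsilon)\}^{1/4}\ \ (0<\gamma<\infty),\qquad
D=B_S(\varepsilon)\ \ (\gamma=\infty).
$$
The outer formulas hold for all $0<\varepsilon<1/2$. The first follows from standard arguments. The last shows that the least quantile curve is a limit for every procedure: above it a sample size independent of $p$ suffices, and below it order $p$ observations are needed.

The middle formula is the main result. It holds as $\varepsilon\to0$ after $n\to\infty$, and it identifies both the logarithm and the constant. For unknown scale we prove it in a form that is uniform for large $\gamma$, which yields a breakdown point for the whole problem.

Section 2 defines the detection limit and introduces the least favorable contaminations. Section 3 treats $\gamma=\infty$ and $\gamma=0$. For proportional dimensions, Section 4 proves the lower bound and Section 5 constructs the test. Section 6 combines them and covers location. Section 7 compares the three limits and says what is left open.

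## 2. General setup

**2.1. *The target model and the detection limit.*** Let $H_{\theta,\sigma}$ be the distribution of $(y,x)$, where
$$y=x'\theta+\sigma u,\qquad x\sim N(0,I_p),\quad u\sim N(0,1),$$
and $x$ and $u$ are independent. Any known nonsingular carrier covariance reduces to this case. The fit to be checked is independent of the sample. Replacing $y$ by the residual, we may take the fit to be $0$. Its bias is then $b=\|\theta\|/\sigma$, and the multiple correlation between residual and carriers is
$$R=b/(1+b^2)^{1/2}.$$

For $0<\varepsilon<1/2$, let $V_\varepsilon(H)$ be the set of all mixtures $(1-\varepsilon)H+\varepsilon H^*$. We observe an i.i.d. sample of size $n$ and test
$$
V_\varepsilon(H_{0,\sigma})\quad\text{against}\quad\bigcup_{\|\theta\|\ge b\sigma}V_\varepsilon(H_{\theta,\sigma}).\tag{2.1}
$$
When the scale is unknown, both hypotheses are also united over $\sigma>0$. Tests may be randomized. The *risk* of a test is the sum of its two maximum error probabilities.

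Fix a sequence $p=p_n$ with $p/n\to\gamma\in[0,\infty]$. We call $b$, or the corresponding $R$, *detectable* if some sequence of tests has risk tending to $0$. Acceptance by such a test certifies that the bias is below $b$, and an exact fit receives this certificate with probability tending to one. The *detection limit* is the infimum of the detectable $b$. It is written $D(\varepsilon,\gamma)$ for known scale and $D^*(\varepsilon,\gamma)$ for unknown scale, so that $D\le D^*$. Our statements hold for every sequence $p_n$ with the given limit.

**2.2. *Assumptions and standard inequalities.*** For $0<\gamma<\infty$ put
$$L=\log(1/\varepsilon),\qquad \Omega=(\gamma\varepsilon^3L)^{1/2},\qquad k=\lceil \varepsilon n+n^{2/3}\rceil .$$
With probability tending to one, the sample contains at most $k$ outliers. The following assumptions involve a small number $\delta>0$.

A1. $\varepsilon\le\delta$ and $\varepsilon L\le\delta\gamma$.

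A2. $\gamma\varepsilon L\le\delta$.

For fixed $\gamma$, both hold for all small $\varepsilon$. The symbols $O,o,O_P,o_P$ refer to $n\to\infty$ with the other parameters fixed. By $o_\delta(1)$ we mean a quantity bounded, for large $n$, by a function of $\delta$ that tends to $0$ with $\delta$. This function may depend on an accuracy parameter $\eta$. Under A1, each of $k/n$, $1/L$ and $kL/p$ is $o_\delta(1)$. The letter $C$ denotes absolute constants, and matrix norms are operator norms.

If $Q$ is chi-squared with $p$ degrees of freedom and noncentrality $\lambda$, then for $x>0$ [Birgé (2001), Lemma 8.1]
$$
\begin{aligned}
P\{Q\ge p+\lambda+2\sqrt{(p+2\lambda)x}+2x\}&\le e^{-x},\\
P\{Q\le p+\lambda-2\sqrt{(p+2\lambda)x}\}&\le e^{-x}.
\end{aligned}\tag{2.2}
$$
The singular values of a $j\times p$ standard normal matrix, $j\le p$, lie within $\sqrt j+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$ [Davidson and Szarek (2001)].

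Let $\omega=v'w$, where $v,w$ are independent and uniform on the unit sphere. Comparison of even moments gives $Ee^{a\omega}\le e^{a^2/(2p)}$. Writing $e^{cp\omega^2/2}$ as a normal moment generating function, we get
$$
E\exp(a\omega+cp\omega^2/2)\le(1-c)^{-1/2}\exp\Big\{\frac{a^2}{2p(1-c)}\Big\},\qquad 0\le c<1.\tag{2.3}
$$

**2.3. *Masking contaminations.*** Following the idea of Diakonikolas, Kong and Stewart (2019), we use the outliers to cancel the conditional mean of $x$ given $y$. Let $\phi$ be the standard normal density, and let $\psi$ be the density
$$\psi(y)=\sqrt{\pi/2}\,|y|\phi(y).$$
Fix $0<R<1$ and put $\sigma=(1-R^2)^{1/2}$. For a unit vector $v$, the distribution $H_{Rv,\sigma}$ has $y\sim N(0,1)$ and $x\mid y\sim N(Ryv,I-R^2vv')$.

Take $0<\kappa\le\varepsilon$ and a function $g\ge0$ with $\int g=\varepsilon-\kappa$. Define
$$
H_v=(1-\varepsilon)H_{Rv,\sigma}+\kappa\,\psi(y)\,dy\;N(-d\,\mathrm{sgn}(y)v,I)+g(y)\,dy\;N(0,I),\tag{2.4}
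$$
where the normal factors are conditional distributions of $x$ and
$$\kappa d=(1-\varepsilon)R\sqrt{2/\pi}.$$
Then $H_v\in V_\varepsilon(H_{Rv,\sigma})$, and $y$ has density $f_*=(1-\varepsilon)\phi+\kappa\psi+g$. Under $H_*$, let $y$ have density $f_*$ and let $x$ be an independent $N(0,I)$ vector. Write $E_*$ for expectation under $H_*$ and $\ell_v=dH_v/dH_*$.

**LEMMA 2.1.** *There are numbers $c_j\ge0$, not depending on $p$, with $\sum c_j<\infty$ and*
$$E_*\ell_v\ell_w=1+\sum_{j\ge2}c_j(v'w)^j .$$

PROOF. Let $h_j$ be the orthonormal Hermite polynomials. By Mehler's formula, the density of $N(Ry,1-R^2)$ relative to $N(0,1)$ is $\sum_jR^jh_j(y)h_j(\cdot)$. The three parts of $\ell_v$ therefore have second moments at most $(1-R^2)^{-1}$, $e^{d^2}$ and $1$. Thus $\ell_v=\sum_ja_j(y)h_j(v'x)$ in $L^2(H_*)$, with $a_0=1$. Moreover,
$$f_*(y)a_1(y)=(1-\varepsilon)Ry\phi(y)-\kappa d\,\mathrm{sgn}(y)\psi(y)=0 .$$
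Since $Eh_i(v'x)h_j(w'x)$ equals $(v'w)^j$ for $i=j$ and $0$ otherwise, we may take $c_j=E_*a_j^2$. □

## 3. The two classical curves as detection limits

**3.1. *The least quantile curve.*** Let $\Delta(b)$ be the total variation distance between $N(0,1)$ and $N(0,1+b^2)$, so that
$$\Delta(b)=\max_{c>0}\big[P\{(1+b^2)^{1/2}|u|>c\}-P\{|u|>c\}\big].\tag{3.1}$$
It increases strictly and continuously from $0$ to $1$. By formula (3.21) of Martin, Yohai and Zamar (1989), their min-max bias $B_S(\varepsilon)$ is the least $b$ for which the bracket reaches $\varepsilon/(1-\varepsilon)$ at some $c$. Hence
$$\Delta(B_S(\varepsilon))=\varepsilon/(1-\varepsilon).$$

**THEOREM 3.1.** *Let $0<\varepsilon<1/2$. In (i) and (ii) the scale is known. The positive constants $K_1,K_2$ depend only on $b$ and $\varepsilon$.*

(i) *If $b>B_S(\varepsilon)$, there is a test with risk at most $2e^{-K_1n}$ for all $n$ and $p$.*

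(ii) *If $0<b<B_S(\varepsilon)$, every test has risk at least $1-(K_2n/p)^{1/2}$.*

(iii) *If the scale is unknown, the bound in (ii) holds for every $b>0$.*

*Consequently $D(\varepsilon,\infty)=\lim_{\gamma\to\infty}D(\varepsilon,\gamma)=B_S(\varepsilon)$ and $D^*(\varepsilon,\infty)=\infty$.*

PROOF. (i) Let $c$ attain (3.1) and put $P_0=P(|u|>c)$. The probability of $|y|>c\sigma$ is at most $(1-\varepsilon)P_0+\varepsilon$ under the null hypothesis. Under the alternative it is at least $(1-\varepsilon)(P_0+\Delta(b))$, which is larger. Apply Hoeffding's inequality to the number of such observations.

(ii) By rescaling $y$ we may assume $\sigma^2=1-R^2$. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and take $g=(1-\varepsilon)(\phi_\sigma-\phi)_+$ in (2.4). This is allowed because $\int g=(1-\varepsilon)\Delta(b)<\varepsilon$. Then $f_*\ge(1-\varepsilon)\phi_\sigma$, so $H_*$ belongs to the null hypothesis.

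Let $\mathcal L$ be the likelihood ratio of the mixture of the $H_v^n$, with $v$ uniform, relative to $H_*^n$. Put $c=2n\sum c_j/p$. If $c\le1/2$, Lemma 2.1 and (2.3) give
$$E_*\mathcal L^2\le Ee^{cp\omega^2/2}\le1+c .$$
The total variation distance between the mixture and $H_*^n$ is therefore at most $(2c)^{1/2}$. This bound is trivial for $c>1/2$.

(iii) Take $g=0$ instead. Then $H_*\in V_\varepsilon(H_{0,1})$. □

**3.2. *The median of slopes curve.*** Put $B_1(\varepsilon)=\tan\{\pi\varepsilon/(2(1-\varepsilon))\}$. The next result combines the familiar two-point argument [Huber (1965), He and Simpson (1993)] with uniform convergence. We include it for comparison.

**THEOREM 3.2.** *For $0<\varepsilon<1/2$, $D(\varepsilon,0)=\lim_{\gamma\to0}D(\varepsilon,\gamma)=2B_1(\varepsilon)$.*

PROOF. Let $\sigma=1$. The density of $H_{bv,1}$ exceeds that of $H_{0,1}$ on $W_v=\{(y-b\,v'x/2)\,v'x>0\}$, and
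$$H_{av,1}(W_v)=\tfrac12+\pi^{-1}\arctan(a-b/2).$$
Their total variation distance is thus $(2/\pi)\arctan(b/2)$. For $b\le2B_1$ this is at most $\varepsilon/(1-\varepsilon)$, so the hypotheses (2.1) intersect.

For $b>2B_1$, the same formula shows that the values of $\sup_vH(W_v)$ under the two hypotheses are separated by a positive gap. The sets $W_v$ have Vapnik–Chervonenkis dimension $O(p)$. Their empirical probabilities are therefore uniformly accurate to $C\sqrt{p/n}+o_P(1)$, and $b$ is detectable for all small $\gamma$. □

## 4. Lower bound for proportional dimensions

In this section we take $\kappa=\varepsilon$ and $g=0$ in (2.4). Write $\ell_v=\ell_v^0+\ell_v^1$ for the parts due to the good observations and the outliers. With $\omega=v'w$, put
$$A(\omega)=E_*(\ell_v^0\ell_w^0+\ell_v^0\ell_w^1+\ell_v^1\ell_w^0).$$

**LEMMA 4.1.** *Let $\varepsilon\le1/5$. There is $0<q\le2\varepsilon^2$ such that $E_*\ell_v^1\ell_w^1=qe^{d^2\omega}$. Also $A(\omega)\le C/(1-|\omega|)$, and, with $r=CR^4/\varepsilon$,*
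$$A(\omega)\le1-q-qd^2\omega+r\omega^2\qquad\text{if }R^2|\omega|\le1/2.\tag{4.1}$$

PROOF. The first identity holds with $q=\varepsilon^2\int\psi^2/f_*\le\pi\varepsilon^2/(2(1-\varepsilon))$. Lemma 2.1 then gives $A(0)=1-q$ and $A'(0)=-qd^2$.

By Mehler's formula, $E_*\ell_v^0\ell_w^0$ is a power series in $\omega$ whose $j$th coefficient lies in $[0,R^{2j}]$. It is at most $1/(1-|\omega|)$. When $R^2|\omega|\le1/2$, its terms of degree at least two sum to at most $2R^4\omega^2$.

A normal integration gives $E_*\ell_v^0\ell_w^1=\varepsilon\Psi(dR\omega)$, where
$$\Psi(a)=\int\frac{(1-\varepsilon)\phi(y)}{f_*(y)}\,\psi(y)e^{-a|y|-a^2/2}\,dy\le\sqrt{2\pi}\int_0^\infty y\phi(y+a)\,dy\le C(1+|a|).$$
The first two derivatives of $\Psi$ are bounded by an absolute constant on $[-1,1]$. Hence $\Psi(a)\le\Psi(0)+\Psi'(0)a+Ca^2$ for all real $a$. Both bounds on $A$ follow, since $\varepsilon d\le R$. □

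The plain second moment of the likelihood ratio is too large here. We truncate it in the manner used for sparse submatrices by Butucea and Ingster (2013).

**THEOREM 4.1.** *For every $0<\eta<1$ there is $\delta>0$ with the following property. Assume A1, $0<R<1$ and $R^2\le(1-\eta)\pi\Omega$. Then any sequence of tests whose level at $H_*$ tends to $0$ has average power against the $H_v$, with $v$ uniform, tending to $0$.*

PROOF. We have $d^2\le2(1-\eta)\Omega/\varepsilon^2$. Thus, for large $n$,
$$kd^4/p\le4(1-\eta)L,\qquad kd^2/p=o_\delta(1),\qquad nr/p=o_\delta(1).\tag{4.2}$$

For a nonempty index set $T$ let $Q_T=\|\sum_{i\in T}\mathrm{sgn}(y_i)x_i\|^2/|T|$. Let $\mathcal G(O)$ be the event that $|O|\le k$ and
$$Q_T\le p+|T|d^2+6\sqrt{pk}\qquad\text{for all nonempty }T\subset O.\tag{4.3}$$
Under $H_v$, if $O$ is the set of outliers, $Q_T$ is chi-squared with noncentrality $|T|d^2\le p$. By (2.2), given $|O|\le k$, condition (4.3) fails with probability at most $2^ke^{-k}$. Therefore the truncated likelihood ratio
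$$\tilde{\mathcal L}=E_v\sum_O1_{\mathcal G(O)}\prod_{i\in O}\ell_v^1(y_i,x_i)\prod_{i\notin O}\ell_v^0(y_i,x_i)$$
has $E_*\tilde{\mathcal L}\to1$. By the Cauchy–Schwarz inequality, it suffices to show that $E_*\tilde{\mathcal L}^2$ is bounded.

Expand the square over pairs $(v,O)$, $(w,O')$, and keep (4.3) only for $T=O\cap O'$. Under the normalized measure $\ell_v^1\ell_w^1\,dH_*$, the vector $\mathrm{sgn}(y)x$ is $N(-d(v+w),I)$. Hence
$$E_*\tilde{\mathcal L}^2\le E_\omega\sum_{j\le k}\binom nj q^je^{jd^2\omega}A(\omega)^{n-j}P_j(\omega).\tag{4.4}$$
Here $P_0=1$, and $P_j(\omega)$ is the probability that a chi-squared variable with $p$ degrees of freedom and noncentrality $2jd^2(1+\omega)$ is at most $p+jd^2+6\sqrt{pk}$.

Put $a_j=j^2d^4/(4p)$, so that $a_j\le(1-\eta)jL$. For $\omega\ge0$, (2.2) and (4.2) give
$$-\log P_j(\omega)\ge\frac{(jd^2-6\sqrt{pk})_+^2}{4(p+4jd^2)}\ge a_j-o_\delta(1)\,jL.\tag{4.5}$$

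Consider first the region $R^2|\omega|>1/2$. It is empty unless $R^2>1/2$, in which case $1/\gamma\le4\pi^2\varepsilon^3L=o_\delta(1)$. The density of $\omega$ is at most $\sqrt p\,(1-\omega^2)^{(p-3)/2}$. By Lemma 4.1, this region contributes at most
$$C^ne^{kd^2}\sqrt p\,(3/4)^{(p-3)/2-n}$$
to (4.4), and this tends to $0$.

On the remaining region, (4.1) gives
$$e^{jd^2\omega}A(\omega)^{n-j}\le(1-q)^{n-j}\exp\Big\{\frac{d^2(j-nq)\omega}{1-q}+2nr\omega^2\Big\}.$$
By (2.3), the last exponential has expectation at most $2e^{\beta(j-nq)^2}$, where
$$\beta=(1+o_\delta(1))\,d^4/(2p)\le2L/k .$$
Let $J$ be binomial with parameters $n$ and $q$. We treat two ranges of $j$.

For $k/4<j\le k$ we have $j>nq$ and $P(J=j)\le(enq/j)^j\le(8e\varepsilon)^j$. Separate $\omega<0$ from $\omega\ge0$ and use (4.5). The $j$th term of (4.4) is then at most
$$2(8e\varepsilon)^j\big[1+e^{\beta j^2-a_j+o_\delta(1)jL}\big]\le4e^{-\eta jL/2},$$
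because $\beta j^2-a_j=a_j(1+o_\delta(1))$. The sum of these terms tends to $0$.

For $j\le k/4$ we use $P_j\le1$. Chernoff's bound gives
$$P(|J-nq|\ge x)\le2\exp\{-nq\,h(x/(nq))\},\qquad h(z)=(1+z)\log(1+z)-z .$$
The function $h(z)/z^2$ decreases, and $h(z)\ge z(\log z-1)$. Since $k/(4nq)\ge1/(8\varepsilon)$, the bound is at most $2e^{-3Lx^2/k}$ for $0\le x\le k/4$. Integration by parts now gives
$$E\big[e^{\beta(J-nq)^2};\,J\le k/4\big]\le5 .$$
Thus $\limsup E_*\tilde{\mathcal L}^2\le10$. □

## 5. A test that attains the lower bound

The test will be applied to the vectors $\mathrm{sgn}(y_i)x_i$. We describe it for a slightly more general problem. Call a distribution on $\mathbb R^p$ an *$\alpha$-shift* if it is the law of $sv+\xi$, where $v$ is a unit vector, $\xi\sim N(0,I-vv')$ is independent of $s$, and
$$
\begin{gathered}
Es=\alpha,\qquad|Es^2-1|\le\varepsilon,\qquad Ee^{s^2/4}\le3,\\
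E\sin(\tau s)\ge\tfrac34\tau\alpha\quad\text{for }0\le\tau\le\tfrac12 .
\end{gathered}\tag{5.1}
$$

Fix $0<\eta\le1/20$ and put $\alpha_0^2=2(1+20\eta)\Omega$. We observe $X_1,\dots,X_n$. The null hypothesis is $V_\varepsilon(N(0,I))$. The alternative is the union of $V_\varepsilon(P)$ over all $\alpha$-shifts $P$ with $\alpha_0\le\alpha\le2\alpha_0$. Under the null hypothesis we set $v=0$. In both cases $\Pi=I-vv'$. We assume A1 throughout, with $\delta$ sufficiently small in terms of $\eta$.

We make two noisy copies of each observation. The first is used to discard conspicuous clusters, and the second to test for a shift. Screening small subsets without using up the randomness of the good observations follows Canonne, Hopkins, Li, Liu and Narayanan (2023), and the statistic $T_0$ below is related to their variance statistic. The added noise is a standard splitting device [Rasines and Young (2023)]. The sharp constant comes from two further statistics, $T_1$ and $T_2$. They adapt the Fourier method used by Jin and Cai (2007) to locate the main component of a normal mixture.

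**5.1. *Screening the sample.*** Let the $Z_i$ be independent $N(0,I)$ vectors, independent of the data, and put
$$U_i=\sqrt{1-\eta}\,X_i+\sqrt\eta\,Z_i,\qquad Y_i=\sqrt\eta\,X_i-\sqrt{1-\eta}\,Z_i,$$
$$\Lambda=2(1+3\eta)\sqrt{pkL},\qquad\Lambda_1=\eta(1+2\eta)\Lambda .$$
By A1, $5kL\le\Lambda\le p/2$ for large $n$. For an index set $T$, let $\mathbf U_T$ be the matrix with rows $U_i'$, $i\in T$, and define $\mathbf X_T,\mathbf Y_T,\mathbf Z_T$ likewise.

Using only the $U_i$, choose a largest set $\mathcal S\subset\{1,\dots,n\}$ such that
$$
\begin{aligned}
\big|\|U_i\|^2-p\big|&\le p^{2/3}&&\text{for }i\in\mathcal S,\\
\|\mathbf U_T\mathbf U_T'-pI\|&\le\Lambda&&\text{for }T\subset\mathcal S,\ |T|\le k .
\end{aligned}\tag{5.2}
$$
Let $\mathcal I$ and $\mathcal O$ be the good and the outlying indices in $\mathcal S$. Put $s_i=v'Y_i$ and $h=\sum_{\mathcal I}s_i$. Let $K$ be $\mathbf Y_{\mathcal O}\mathbf Y_{\mathcal O}'$ with its diagonal replaced by zeros.

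Let $\mathcal F$ be generated by the outlier labels, all $U_i$, all $s_i$, and the $Y_i$ of the outliers. Given $\mathcal F$, the vectors $\Pi Y_i$, $i\in\mathcal I$, are still independent $N(0,\Pi)$.

**LEMMA 5.1.** *With probability tending to one, uniformly over both hypotheses,*
$$|\mathcal O|\le k,\quad\max_{i\in\mathcal O}\big|\|Y_i\|^2-p\big|\le p^{2/3},\quad\|K\|\le\Lambda_1,\quad\|\mathbf Y_{\mathcal O}\|^2\le2p,\quad\sum_{\mathcal I}s_i^4\le Cn.\tag{5.3}$$
*Under the alternative we have in addition*
$$
\begin{gathered}
(1+3\eta)k\Lambda_1\le h^2\le kp,\qquad\Big|\sum_{\mathcal I}(s_i^2-1)\Big|\le11kL,\\
\sum_{\mathcal I}\frac{\sin(\tau s_i)}{\tau}\ge\frac h2>0\quad\text{for }0<|\tau|\le\tfrac12 .
\end{gathered}\tag{5.4}
$$

PROOF. Each assertion below holds with probability tending to one.

For good indices, $s_i^2$ and $(v'U_i)^2$ are at most $(v'X_i)^2+(v'Z_i)^2$. By (5.1) and Chebyshev's inequality, $\sum e^{s_i^2/8}\le3n$ over the good indices. This bounds $\sum s_i^4$. By Jensen's inequality it also gives
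$$\sum_{i\in T}s_i^2\le8k\log(3/\varepsilon)\le9kL\tag{5.5}$$
for every set $T$ of at most $k$ good indices. The same holds for the $v'U_i$.

We next show that the set of all good indices satisfies (5.2). The first condition follows from (2.2) and the exponential moment bound. For the second, there are at most $e^{k(L+1)}$ sets $T$ of size $k$, and the unit sphere of $\mathbb R^T$ has an $\eta$-net with at most $(3/\eta)^k$ points. For each point $a$ of the net, $\|\Pi\mathbf U_T'a\|^2$ is chi-squared with $p$ or $p-1$ degrees of freedom. Apply (2.2) with $x=k(L+2+\log(3/\eta))$. Together with (5.5), this gives for all $T$
$$\|\mathbf U_T\mathbf U_T'-pI\|\le\frac{2\sqrt{px}+2x+1}{1-2\eta}+9kL\le\Lambda .$$
Hence $|\mathcal S|\ge n-k$, and at most $k$ good indices are discarded.

For the outliers we use the following identity, in which all matrices are indexed by $\mathcal O$:
$$
\begin{aligned}
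(1-\eta)(\mathbf Y\mathbf Y'-pI)={}&\eta(\mathbf U\mathbf U'-pI)-\sqrt{\eta(1-\eta)}\,(\mathbf X\mathbf Z'+\mathbf Z\mathbf X')\\
&+(1-2\eta)(\mathbf Z\mathbf Z'-pI).
\end{aligned}\tag{5.6}
$$
Condition on the $X_i$. For a fixed set $T$ of outliers, $\mathbf X_T\mathbf Z_T'$ is distributed as $(\mathbf X_T\mathbf X_T')^{1/2}$ times a square standard normal matrix. A union bound over at most $2^k$ sets gives $\|\mathbf X_T\mathbf Z_T'\|\le4\sqrt k\|\mathbf X_T\|$ for all of them. The singular value bound, applied to the set of all outliers, gives $\|\mathbf Z_{\mathcal O}\mathbf Z_{\mathcal O}'-pI\|\le C\sqrt{pk}$. By (5.2) it follows that $\|\mathbf X_{\mathcal O}\|\le C\sqrt p$.

The last two terms of (5.6) therefore have norm at most $C\sqrt{pk}=o_\delta(1)\Lambda$. Their diagonal entries are $O(\sqrt{p\log n})$. Since $(1-\eta)^{-1}<1+2\eta$, this proves (5.3).

Under the alternative, a good $s_i$ has mean $\sqrt\eta\,\alpha$ and $|Es_i^2-1|\le\varepsilon$. For $0<|\tau|\le1/2$ it also satisfies
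$$E\sin(\tau s_i)/\tau\ge\tfrac34e^{-1/8}\sqrt\eta\,\alpha\ge0.66\sqrt\eta\,\alpha .$$
The law of large numbers applies uniformly in $\tau$. By (5.5), the discarded indices have $\sum|s_i|\le3k\sqrt L=o_\delta(1)n\alpha$. Therefore $h$ lies between $(1-\eta)n\sqrt\eta\,\alpha$ and $(1+\eta)n\sqrt\eta\,\alpha$, and the last two statements of (5.4) hold. The first follows from $n^2\Omega\sim k\sqrt{pkL}$ and
$$(1-\eta)^2(1+20\eta)>(1+2\eta)(1+3\eta)^2.\qquad\square$$

**5.2. *Three statistics.*** A *split* is a partition of $\mathcal S$ into sets $\mathcal A,\mathcal B,\mathcal C$. For a given split put
$$z_{\mathcal A}=\sum_{\mathcal A}Y_j,\qquad z_{\mathcal C}=\sum_{\mathcal C}Y_j,\qquad M=\sum_{\mathcal B}(Y_jY_j'-I).$$
Let $t=1/(40\sqrt{kp})$, $N_1=tI$ and $N_2=tM/\Lambda$. Define
$$T_0=\frac{z_{\mathcal A}'Mz_{\mathcal C}}{k\Lambda^2}$$
and, for $l=1,2$,
$$
T_l=\frac1n\sum_{i\in\mathcal C}\sin(Y_i'N_lz_{\mathcal A})\exp\Big\{\tfrac12\|N_lz_{\mathcal A}\|^2+\tfrac12|\mathcal A|\big(\|N_lY_i\|^2-\operatorname{tr}N_l^2\big)\Big\}.\tag{5.7}
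$$
The exponential factor undoes the damping of the sine by normal noise. This factor is very large. The next lemma shows that the terms of the outliers are damped almost as much as those of the good observations.

A bar denotes expectation given $\mathcal F$ and the split. Put $m=\bar z_{\mathcal A}$ and $\tau_l=v'\bar N_lm$.

**LEMMA 5.2.** *Given $\mathcal F$, uniformly over all splits and all configurations satisfying (5.3),*
$$T_0=m'\bar M\bar z_{\mathcal C}/(k\Lambda^2)+o_P(1),\tag{5.8}$$
*and for $l=1,2$,*
$$
\Big|T_l-\frac{e^{\tau_l^2/2}}n\sum_{\mathcal C\cap\mathcal I}\sin(\tau_ls_i)\Big|\le\frac1n\sum_{\mathcal C\cap\mathcal O}\exp\Big\{\tfrac12\|\bar N_lm\|^2+\tfrac k2\|\bar N_lY_i\|^2\Big\}+o_P(1).\tag{5.9}
$$

PROOF. Here $p$, $k$, $\Lambda$ and $1/t$ are all of exact order $n$. By (5.3), the norms of $m,\bar z_{\mathcal C},\bar M$ are $O(n)$. Those of $z_{\mathcal A},z_{\mathcal C},M$ are $O_P(n)$, and $\max_i\|Y_i\|^2=O_P(n)$. We have
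$$z_{\mathcal A}-m\sim N(0,n_{\mathcal A}\Pi),\qquad n_{\mathcal A}=|\mathcal A\cap\mathcal I| .$$
For fixed vectors $z_1,z_2$,
$$\operatorname{Var}(z_1'Mz_2)=O(n\|z_1\|^2\|z_2\|^2).\tag{5.10}$$
Replace the three independent factors of $z_{\mathcal A}'Mz_{\mathcal C}$ by their means, one at a time. Each replacement costs $O_P(n^{5/2})$, which proves (5.8).

Write $N=N_l$. Since $\|N\|=O_P(1/n)$, the exponents in (5.7) are $O_P(1)$ uniformly in $i$. We may therefore neglect bounded changes in the exponents whose absolute values sum to $o_P(n)$.

We use the following fact three times. Let $(g_i)$ be a centered normal vector of length at most $n$ whose covariance $\Gamma$ has bounded norm, and let the $c_i$ be bounded constants. Then for any constants $a_i$,
$$\frac1n\sum c_i\sin(a_i+g_i)=\frac1n\sum c_ie^{-\Gamma_{ii}/2}\sin a_i+O_P(n^{-1/2}).\tag{5.11}$$
Indeed, the sum on the right is the mean, and the Gaussian Poincaré inequality bounds the variance by $\|\Gamma\|\sum c_i^2/n^2$.

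*The good terms.* Condition on the observations in $\mathcal A\cup\mathcal B$ and put $w=Nz_{\mathcal A}$. For $i\in\mathcal C\cap\mathcal I$, the variable $n(\|NY_i\|^2-\operatorname{tr}N^2)$ has conditional mean absolute value $O_P(n^{-1/4})$, uniformly in $i$. It may thus be dropped. By (5.11) the good terms contribute
$$\frac{e^{(v'w)^2/2}}n\sum_{\mathcal C\cap\mathcal I}\sin(s_i\,v'w)+o_P(1).$$
Moreover $v'w=\tau_l+o_P(1)$, by the law of $z_{\mathcal A}-m$ and (5.10). This accounts for the sum on the left of (5.9).

*The outlying terms: averaging over $\mathcal A$.* Condition on $N$. Then
$$\|Nz_{\mathcal A}\|^2=\|Nm\|^2+n_{\mathcal A}\operatorname{tr}N^2+o_P(1).$$
The variables $Y_i'N(z_{\mathcal A}-m)$, $i\in\mathcal C\cap\mathcal O$, are normal, with a covariance of norm at most $2pn\|N\|^2=O_P(1)$. Their variances are $n_{\mathcal A}\|NY_i\|^2-n_{\mathcal A}(Y_i'Nv)^2$, and the subtracted terms sum to $O_P(1)$. Put $k_{\mathcal A}=|\mathcal A\cap\mathcal O|\le k$. By (5.11) the outliers contribute
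$$
\frac1n\sum_{\mathcal C\cap\mathcal O}\sin(Y_i'Nm)\exp\Big\{\tfrac12\|Nm\|^2+\tfrac12k_{\mathcal A}\big(\|NY_i\|^2-\operatorname{tr}N^2\big)\Big\}+o_P(1).\tag{5.12}
$$
This proves (5.9) for $l=1$.

*The outlying terms: averaging over $\mathcal B$.* Let $l=2$. Put $n_{\mathcal B}=|\mathcal B\cap\mathcal I|$ and $e_{\mathcal B}=\sum_{\mathcal B\cap\mathcal I}(s_j^2-1)$. For a fixed vector $z$, let $P$ project onto the orthogonal complement of $v$ and $z$, and let $\beta=(Y_j'z)_{j\in\mathcal B\cap\mathcal I}$. For these $j$, the vectors $PY_j$ are independent of the vectors $(I-P)Y_j$. Hence
$$(M-\bar M)z=w_0+\|\beta\|g,\tag{5.13}$$
where $w_0$ lies in the span of $v$ and $z$, and $g\sim N(0,P)$ is independent of $(w_0,\beta)$.

By (5.10), $E\|w_0\|^2=O(n\|z\|^2)$. Also $\|\beta\|^2$ has variance $O(n\|z\|^4)$ and mean
$$Q(z)=n_{\mathcal B}\|z\|^2+e_{\mathcal B}(v'z)^2 .$$
It follows that
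$$E\big|\,\|Mz\|^2-\|\bar Mz\|^2-pQ(z)\big|=O(n^{3/2}\|z\|^2).$$

Apply this to $z=m$, to each $z=Y_i$, and to the vectors of an orthonormal basis. The sum of $Q$ over the basis is $n_{\mathcal B}p+O(n)$. By (5.3), $\sum_{\mathcal C\cap\mathcal O}|Q(Y_i)-n_{\mathcal B}p|=o(n^3)$. Therefore the exponent in (5.12) may be replaced by the nonrandom quantity
$$\tfrac12V+\tfrac12\|\bar Nm\|^2+\tfrac12k_{\mathcal A}\big(\|\bar NY_i\|^2-\operatorname{tr}\bar N^2\big),\qquad V=(t/\Lambda)^2pQ(m).$$

Finally, use (5.13) with $z=m$ and condition on $(w_0,\beta)$. The variables $Y_i'Nm$ are then normal, with a covariance of norm $O_P(1)$ and variances $(t/\Lambda)^2\|\beta\|^2\|PY_i\|^2$. By (5.3), the absolute differences between these variances and $V$ sum to $o_P(n)$. So (5.11) removes the factor $e^{V/2}$. Bounding the remaining sines by one gives (5.9). □

**5.3. *Consistency.*** Say that a split *objects* if
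$$T_0>14\quad\text{or}\quad|T_1|>3\varepsilon\quad\text{or}\quad|T_2|>3\varepsilon .$$
The test rejects when the fraction of the $3^{|\mathcal S|}$ splits that object exceeds $q_0/2$. The constant $q_0=q_0(\varepsilon,\gamma,\eta)>0$ is specified in the proof below.

**THEOREM 5.1.** *For every $0<\eta\le1/20$ there is $\delta>0$ such that, under A1, the risk of this test tends to $0$.*

PROOF. Condition on $\mathcal F$ and assume the conclusions of Lemma 5.1. Draw the split uniformly at random.

Under the alternative, restrict the sums of $s_i$, $s_i^2-1$ and $\sin(\tau s_i)/\tau$ over $\mathcal I$ to any one of the three blocks. Each becomes one third of its total plus $o_P(n)$, uniformly in $\tau$. Write $h_{\mathcal A},h_{\mathcal C}$ for the restricted sums of the $s_i$. For all but a vanishing fraction of the splits,
$$
h_{\mathcal A},h_{\mathcal C}\in[h/4,h/2],\qquad|e_{\mathcal B}|\le4kL,\qquad\sum_{\mathcal C\cap\mathcal I}\frac{\sin(\tau s_i)}\tau\ge\frac h7\quad(0<|\tau|\le\tfrac12).\tag{5.14}
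$$
Call these splits *balanced*. Under the null hypothesis call every split balanced.

We first bound the right side of (5.9) for a balanced split. Write $\mathbf W=\mathbf Y_{\mathcal B\cap\mathcal O}$. Then
$$\bar M=\mathbf W'\mathbf W+M_0,\qquad M_0=e_{\mathcal B}vv'-|\mathcal B\cap\mathcal O|\,I .$$
We have $\|M_0\|\le5kL\le\Lambda$ and $\|m\|,\|\bar z_{\mathcal C}\|\le3\sqrt{kp}$. In particular,
$$|m'M_0\bar z_{\mathcal C}|\le45k^2pL\le12k\Lambda^2.\tag{5.15}$$
Since the blocks are disjoint and $\|K\|\le\Lambda$,
$$\|\mathbf Wm-h_{\mathcal A}\mathbf Wv\|\le\Lambda\sqrt k,\qquad\|\mathbf W\bar z_{\mathcal C}-h_{\mathcal C}\mathbf Wv\|\le\Lambda\sqrt k,\tag{5.16}$$
and $\|\mathbf WY_i\|\le\Lambda$ for $i\in\mathcal C\cap\mathcal O$. Put $x=\|\mathbf Wm\|/(\Lambda\sqrt k)$. For $l=1,2$ and $i\in\mathcal C\cap\mathcal O$ we obtain
$$\|\bar N_lm\|\le(\sqrt2\,x+3)/40,\qquad\sqrt k\,\|\bar N_lY_i\|\le3/40 .$$
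Consequently,
$$x\le11\quad\Longrightarrow\quad|\tau_l|\le\tfrac12\ \text{ and the right side of (5.9) is at most }2\varepsilon+o_P(1).\tag{5.17}$$

*The null hypothesis.* Here $v=0$, so $\tau_l=0$, and $x\le1$ by (5.16). Lemma 5.2 and (5.15)–(5.17) give $T_0\le13+o_P(1)$ and $|T_l|\le2\varepsilon+o_P(1)$. The expected fraction of objecting splits tends to $0$, and so does the probability of rejection.

*The alternative.* Let $\mathbf s=\mathbf Y_{\mathcal O}v$ and $\tau^\circ=(t/\Lambda)(\mathbf Wv)'\mathbf Wm$. Let $\mathbf 1$ be a vector of ones. Averaging over all splits gives
$$E\tau_1=\frac t3(h+\mathbf 1'\mathbf s),\qquad E\tau^\circ=\frac t{9\Lambda}\big(h\|\mathbf s\|^2+\mathbf s'K\mathbf 1\big).$$
The retained outliers cannot make both of these small. If $|h+\mathbf 1'\mathbf s|\ge\eta h$, then $|E\tau_1|\ge\eta th/3$. Otherwise $\sqrt k\|\mathbf s\|\ge(1-\eta)h$, and (5.3) and (5.4) give
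$$h\|\mathbf s\|^2+\mathbf s'K\mathbf 1\ge\sqrt k\,\|\mathbf s\|\Big(\frac{(1-\eta)h^2}k-\Lambda_1\Big)\ge(1-\eta)h\,\eta\Lambda_1\ge\eta^2h\Lambda .$$
In both cases $\max(|E\tau_1|,|E\tau^\circ|)\ge\eta^2th/9$.

Now $th$ is bounded away from $0$, and $\tau_1,\tau^\circ$ are bounded over all splits. These bounds depend only on $\varepsilon,\gamma,\eta$. Hence there is $q_0>0$, depending only on the same parameters, such that
$$\max(|\tau_1|,|\tau^\circ|)\ge\eta^2th/18$$
for at least a fraction $q_0$ of the splits. Take such a split that is also balanced. Since $|\tau_2-\tau^\circ|\le(5kL/\Lambda)|\tau_1|\le|\tau_1|$, some $l\in\{1,2\}$ has $|\tau_l|\ge\eta^2th/36$.

If $x>11$, then (5.8) and (5.14)–(5.16) give
$$T_0\ge x^2/2-3x-12-o_P(1)\ge15-o_P(1).$$
If $x\le11$, then (5.9), (5.14), (5.17) and $h^2\ge2\eta k\sqrt{pkL}$ give
$$|T_l|\ge\frac{\eta^2th^2}{252\,n}-2\varepsilon-o_P(1)\ge\Big(\frac{\eta^3\sqrt L}{5040}-2\Big)\varepsilon-o_P(1).$$
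For small $\delta$ the last coefficient of $\varepsilon$ is at least $4$. In either case the split objects with conditional probability tending to one, uniformly. The fraction of objecting splits is therefore at least $q_0-o_P(1)$. □

## 6. The detection limit for proportional dimensions

**6.1. *Regression.*** We can now state the main result.

**THEOREM 6.1.** *For every $0<\eta<1$ there is $\delta>0$ such that the following hold for problem (2.1) whenever $0<\gamma<\infty$ and A1 is satisfied.*

(i) *With unknown scale, no $R<1$ with $R^2\le(1-\eta)\pi\Omega$ is detectable.*

(ii) *With known or unknown scale, every $R<1$ with $R^2\ge(1+\eta)\pi\Omega$ is detectable.*

(iii) *If A2 also holds, then $D^2$ and $(D^*)^2$ both lie between $(1-\eta)\pi\Omega$ and $(1+\eta)\pi\Omega$.*

*In particular, for fixed $0<\gamma<\infty$ and $\varepsilon\to0$,*
$$D(\varepsilon,\gamma)\sim D^*(\varepsilon,\gamma)\sim\sqrt\pi\,\{\gamma\varepsilon^3\log(1/\varepsilon)\}^{1/4}.$$

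PROOF. (i) This is Theorem 4.1, because $H_*\in V_\varepsilon(H_{0,1})$.

(ii) Let the $\zeta_i$ be independent random signs with mean $c\in(0,1]$. Put $X_i=\zeta_i\,\mathrm{sgn}(y_i)x_i$, with $\mathrm{sgn}(0)=1$. Under $H_{0,\sigma}$ these vectors are $N(0,I)$.

Under $H_{\theta,\sigma}$ with $\theta=b\sigma v$, the vector $\Pi X$ is $N(0,\Pi)$ and is independent of $s=v'X$. The density of $s$ is $\phi(s)(1+cG(s))$, where $G(s)=2\Phi(bs)-1$ and $\Phi$ is the standard normal distribution function. Thus
$$Es=\alpha=cR\sqrt{2/\pi},\qquad Es^2=1,\qquad Ee^{s^2/4}=\sqrt2 .$$
Since $G(s)/s$ decreases on $(0,\infty)$, we have $\int_0^\infty s^3G\phi\le3\int_0^\infty sG\phi$. The inequality $\sin z\ge z-z^3/6$ for $z\ge0$ then gives $E\sin(\tau s)\ge\tau\alpha(1-\tau^2/2)$. So the law of $X$ is an $\alpha$-shift.

Apply Theorem 5.1 with $\eta/20$ in place of $\eta$, so that $\alpha_0^2=2(1+\eta)\Omega$. Run its test for $c=1,1/2,1/4,\dots$, stopping at the first $c\le\alpha_0$, and reject if any of these finitely many tests rejects. Every alternative with $R^2\ge(1+\eta)\pi\Omega$ has $\alpha\in[\alpha_0,2\alpha_0]$ for one of these values of $c$.

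(iii) Under A2, $\Omega\le\varepsilon\sqrt\delta$, so $b^2=R^2(1+o_\delta(1))$ in the relevant range. The upper bound follows from (ii), used with a smaller $\eta$.

For the lower bound, fix a small $\eta_1>0$. Apply Theorem 4.1 with $\varepsilon_1=(1-\eta_1)\varepsilon$ in place of $\varepsilon$ and
$$R^2=(1-\eta_1)\pi\{\gamma\varepsilon_1^3\log(1/\varepsilon_1)\}^{1/2}.$$
For small $\delta$ we have $R^2\le\eta_1\varepsilon$. With $\sigma^2=1-R^2$,
$$f_*\ge(1-\varepsilon_1)\phi\ge(1-\varepsilon_1)\sigma\phi_\sigma\ge(1-\varepsilon)\phi_\sigma .$$
Thus $H_*\in V_\varepsilon(H_{0,\sigma})$ and $H_v\in V_\varepsilon(H_{Rv,\sigma})$ for the same $\sigma$, and $R$ is not detectable even with known scale. Choose $\eta_1$ small in terms of $\eta$. □

In analogy with the breakdown point of an estimate, define
$$\varepsilon^*(\gamma)=\inf\{\varepsilon: D^*(\varepsilon,\gamma)=\infty\}.$$
Beyond this fraction, no test can consistently distinguish a zero multiple correlation from one that exceeds any given $R<1$.

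**COROLLARY 6.1.** *As $\gamma\to\infty$,*
$$\varepsilon^*(\gamma)\sim\Big(\frac{3}{\pi^2\gamma\log\gamma}\Big)^{1/3}.$$

PROOF. Fix a small $\eta$, and let $\varepsilon_-<\varepsilon_+$ be the small solutions of $\pi\Omega=1-3\eta$ and $\pi\Omega=1+3\eta$. Both satisfy A1 for large $\gamma$. Theorem 6.1 and the monotonicity of $V_\varepsilon$ in $\varepsilon$ give $\varepsilon_-\le\varepsilon^*\le\varepsilon_+$. Finally, $\log(1/\varepsilon_\pm)\sim\frac13\log\gamma$. □

**6.2. *Location.*** Consider testing $V_\varepsilon(N(0,I_p))$ against the union of the $V_\varepsilon(N(\mu,I_p))$ with $\|\mu\|\ge\alpha$. Let $D_{\rm loc}(\varepsilon,\gamma)$ be the infimum of the detectable $\alpha$.

**THEOREM 6.2.** *For every $0<\eta<1$ there is $\delta>0$ such that, under A1 and A2,*
$$2(1-\eta)\Omega\le D_{\rm loc}^2\le2(1+\eta)\Omega .$$

PROOF. For the lower bound take $\alpha^2=2(1-\eta)\Omega$, $H_*=N(0,I)$ and
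$$H_v=(1-\varepsilon)N(\alpha v,I)+\varepsilon N(-dv,I),\qquad\varepsilon d=(1-\varepsilon)\alpha .$$
In the notation of Section 4, $q=\varepsilon^2$ and
$$A(\omega)=(1-\varepsilon)^2e^{\alpha^2\omega}+2\varepsilon(1-\varepsilon)e^{-\alpha d\omega}.$$
By A2, $\alpha^2\le\alpha d\le1$. So (4.1) holds for all $\omega$ with $r=C\alpha^4/\varepsilon$, and (4.2) holds as well. The proof of Theorem 4.1 applies with $X_i$ in place of $\mathrm{sgn}(y_i)x_i$ and with no exceptional region.

For the upper bound let $\alpha_0^2=2(1+\eta)\Omega$, and let $a=a(\gamma)$ be large. A mean with $\|\mu\|\ge2a$ is detected by asking whether some half-space $\{v'X>a\}$, $\|v\|=1$, contains more than half of the sample. Under the null hypothesis, the singular value bound shows that this has vanishing probability.

For $\alpha_0\le\|\mu\|\le2a$, replace $X_i$ by $cX_i+(1-c^2)^{1/2}\tilde Z_i$, with new standard normal vectors $\tilde Z_i$. Use finitely many values $c=2^{-j}$, so that one of them gives $c\|\mu\|\in[\alpha_0,2\alpha_0]$. By A2 we have $4\alpha_0^2\le\varepsilon$, so for this $c$ the law $N(c\mu,I)$ satisfies (5.1). Theorem 5.1 completes the proof. □

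## 7. Comparing the detection limits

For known scale, the three regimes give three different powers of $\varepsilon$. In the table, the numerical values of $B_S$ are those reported by Martin, Yohai and Zamar (1989). Its expansion follows from $\Delta(b)\sim\phi(1)b^2$.

| $\gamma$ | $D(\varepsilon,\gamma)$ as $\varepsilon\to0$ | $\varepsilon=0.05$ | $0.10$ | $0.15$ | $0.20$ |
|---|---|---|---|---|---|
| $0$ | $\pi\varepsilon$ | 0.17 | 0.35 | 0.57 | 0.83 |
| fixed in $(0,\infty)$ | $\sqrt\pi\{\gamma\varepsilon^3\log(1/\varepsilon)\}^{1/4}$ | – | – | – | – |
| $\infty$ | $(2\pi e)^{1/4}\varepsilon^{1/2}$ | 0.49 | 0.77 | 1.05 | 1.37 |

For every $\gamma$, the limit lies between the first and last rows. When carriers greatly outnumber observations, no test has a smaller detection limit than the count of large residuals, which uses the jump function of the min-max S-estimate. With $5\%$ contamination and known scale, a bias below $0.49$ then cannot be reliably certified even for an exact fit. With unknown scale, no finite bound can be.

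The middle formula holds uniformly when $\varepsilon L/\gamma$ and $\gamma\varepsilon L$ are small. We have not determined the limit in the two transition zones outside this range, nor its exact value for fixed $\varepsilon$ and $0<\gamma<\infty$. The proofs rely on normal carriers with known covariance and on the independence of the outliers from the good observations. The test of Section 5 searches over subsets, and its analysis requires very small $\varepsilon$ and very large $n$. It establishes what is attainable and is not proposed for practical use.
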